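\documentclass[review]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\aalpha}{\boldsymbol{\alpha}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Bradley-Terry estimation and identifying constraints when the average number of comparisons per object is bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Bradley-Terry model for $n\to\infty$ objects with bounded random scores. Pairs are compared independently at Poisson rates of a common order, with $\lambda$ comparisons per object on average. For bounded $\lambda$ the full maximum likelihood estimator does not exist, but above an explicit threshold it exists on a positive fraction of the objects. We determine its limit there, under the sum constraint, for every $\lambda$ above the threshold. Each estimate is asymptotically a function of nearby comparisons. The errors are asymptotically independent, their tails are exponential rather than Gaussian, and the largest has order $\log n$. A linear constraint with fixed nonnegative weights adds no common error exactly when its largest weight tends to zero. Estimated score differences are asymptotically normal whenever $\lambda\to\infty$, however slowly.
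\end{abstract}

\end{frontmatter}

\section{Introduction}

In the model of \citet{bradley}, object $i$ has a score $\beta_i^*$, and
\[
\PP(i\text{ beats }j)=\sigma(\beta_i^*-\beta_j^*),\qquad \sigma(t)=1/(1+e^{-t}).
\]
Only differences of scores are identified, so the maximum likelihood estimator (MLE) is reported under a constraint. The reference constraint sets one score to zero, and the sum constraint sets the total to zero.

\citet{wu} compared linear constraints for a fixed number of objects and proved that the sum constraint gives the smallest total variance. In data from a wiki survey they also observed that, under this constraint, the uncertainty due to a rarely compared object stays with that object. This observation matters most when there are many objects and few comparisons of each. There it is not clear that it remains true. A positive fraction of the objects never win or never lose, and others are tied to the rest by long chains of single comparisons. Their errors might accumulate and spread under every constraint.

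Theory for a growing number $n$ of objects begins with \citet{simons}. Consistency, optimal rates and normality on sparse random comparison graphs were obtained by \citet{chen19}, \citet{han20}, \citet{chen22} and \citet{gao}. These results need at least order $\log n$ comparisons per object, which is also what the existence condition of \citet{ford} requires in a random design. General graphs are treated by \citet{han26} and \citet{yang}, and \citet{fang} survey the area. With boundedly many comparisons per object, \citet{diel} estimate the distribution of the scores, and \citet{cantwell} apply belief propagation to ranking. We know of no limit theorem for the MLE in that regime. The corresponding questions for logistic regression with Gaussian covariates were answered by \citet{sur} and \citet{candes}.

In this paper we give such a theorem, for bounded scores and independent Poisson sampling of pairs (Assumption~\ref{as:design}). Section~\ref{s:exist} recalls when the MLE exists on a positive fraction of the objects, and gives two quantitative forms of Ford's condition on that set. Section~\ref{s:asym} shows that, everywhere above this threshold, the MLE converges to the unique solution of the likelihood equations on a random tree. In particular uncertainty stays local. The same section finds the size of the errors, and shows that score differences are asymptotically normal as soon as the number of comparisons per object diverges. Section~\ref{s:constraints} compares constraints, and Section~\ref{s:example} gives examples.

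Several tools come from elsewhere. Passing to a limiting tree is the objective method of \citet{aldoussteele}, applied to another convex problem by \citet{anantharam}. Our two cut estimates are directed counterparts of results of \citet{luczak}, and of \citet{fountoulakis} and \citet{benjamini}. Arguments based on level sets of the estimates go back to \citet{simons}.

\section{Existence of the constrained MLE in sparse designs}\label{s:exist}

Each object has a type, which determines its score and how often it is shown with other objects. Let $W_{ij}$ be the number of times that $i$ beats $j$.

\begin{assumption}\label{as:design}
The types $x_1,\dots,x_n$ are i.i.d.\ with law $\nu$ on a compact metric space, and $\beta_i^*=\beta(x_i)$ for a continuous function $\beta$. The function $\kappa$ is continuous, symmetric and strictly positive, with $\iint\kappa\,d\nu\,d\nu=1$. Given the types, the $W_{ij}$, $i\ne j$, are independent Poisson variables with means
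\[
\mu_{ij}=\frac{\lambda_n}{n}\,q(x_i,x_j),\qquad q(x,y)=\kappa(x,y)\,\sigma(\beta(x)-\beta(y)).
\]
\end{assumption}

This assumption is in force throughout. The mean number of comparisons per object is asymptotically $\lambda_n$. Except in Theorem~\ref{th:normal}, we let $\lambda_n\to\lambda\in(0,\infty)$. Positive constants $c,C$ may depend on $\nu,\beta,\kappa,\lambda$ and may change between lines. We write whp for ``with probability tending to one''.

The comparison graph $\cG$ has $W_{ij}$ edges $i\to j$. Let $e(S,S')$ count the edges from $S$ to $S'$, and let $\vol(S)$ count the edges with an end in $S$. Distances, degrees and the word \emph{connected} ignore directions. The negative log-likelihood is
\[
L(\ff)=\sum_{i\to j}\psi(f_i-f_j),\qquad \psi(t)=\log(1+e^{-t}),
\]
and $L_A$ is the same sum over the edges inside $A$.

If $A$ is a strongly connected component, or \emph{strong component}, then $L_A$ has a minimizer that is unique up to a shift \citep{zermelo,ford}. Moving the strong components far apart in a topological order shows that
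\begin{equation}\label{eq:inf}
\inf L=\sum_A\min L_A .
\end{equation}
Hence $f_i-f_j$ has a finite limit along every minimizing sequence exactly when $i$ and $j$ lie in the same strong component.

Let $K$ be the largest strong component, with ties broken at random. Let $\hat\bbeta$ minimize $L_K$ under the sum constraint $\sum_{i\in K}\hat\beta_i=0$. It solves the likelihood equations
\begin{equation}\label{eq:lik}
\sum_{j\in K:\,i\to j}\sigma(f_j-f_i)=\sum_{j\in K:\,j\to i}\sigma(f_i-f_j),\qquad i\in K,
\end{equation}
where edges are counted with multiplicity. Its errors are
\[
Z_i=\hat\beta_i-\beta_i^*+\frac1{|K|}\sum_{j\in K}\beta_j^*,\qquad i\in K.
\]

Near a given object, $\cG$ resembles the following tree $\cT$. The root $o$ has a type drawn from $\nu$. A vertex of type $x$ has two independent Poisson families of children: those it beats, with intensity $\lambda q(x,y)\nu(dy)$, and those that beat it, with intensity $\lambda q(y,x)\nu(dy)$. The \emph{core} $\cK$ consists of the vertices at which one infinite directed path starts and another ends. Let $s^+(x)$ and $s^-(x)$ be the probabilities of these two events for a root of type $x$. Then
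\[
\theta:=\PP(o\in\cK)=\int s^+s^-\,d\nu<1 .
\]
Put $Tf(x)=\lambda\int q(x,y)f(y)\nu(dy)$. Conjugating by $e^{\beta/2}$ shows that $T$ has spectral radius $\rho=\lambda/\lambda_c$, where $1/\lambda_c$ is the largest eigenvalue in $L^2(\nu)$ of the symmetric kernel
\begin{equation}\label{eq:kernel}
\frac{\kappa(x,y)}{2\cosh\big((\beta(x)-\beta(y))/2\big)} .
\end{equation}
Reversing every edge amounts to replacing $\beta$ by $-\beta$, so each statement below has a reversed version.

Call a measurable function $f(\cG,i)$ \emph{local} if it depends only on the type of $i$ and on the isomorphism class of a directed ball of fixed radius around $i$. We use four standard facts.

\begin{itemize}
\item[(F1)] For bounded local $f$, we have $n^{-1}\sum_if(\cG,i)\xrightarrow{p}\EE f(\cT,o)$, also when the edges carry independent colours. The number of edges is $(\lambda/2+o_p(1))n$ \citep{bjr,hofstad}.

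\item[(F2)] For all $h$ and $\eps>0$ there is $\delta>0$ such that, whp, every set of at most $\delta n$ vertices has volume at most $\eps n$ and has at most $\eps n$ vertices within distance $h$. This follows from (F1) by truncating degrees and the sizes of balls of radius $2h$.

\item[(F3)] The mass transport principle holds: $\EE\sum_jg(\cT,o,j)=\EE\sum_jg(\cT,j,o)$ for measurable, isomorphism-invariant $g\ge0$ \citep{aldouslyons}.

\item[(F4)] The function $s^+$ solves $s=1-e^{-Ts}$, and it vanishes if $\rho\le1$. If $\rho>1$, it is the only nonzero solution, it is continuous with values in $(0,1)$, and it depends continuously on $\lambda$. In that case the number $N_k$ of directed paths of length $k$ from $o$ satisfies $\sup_k\EE(N_k/\rho^k)^2<\infty$, and $\liminf_k N_k/\rho^k>0$ almost surely on survival (\citealp[Chapter III]{harris}; \citealp{bjr}).
\end{itemize}

The size of $K$ is known from the theory of random directed graphs \citep{karp,bloznelis,cao}.

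\begin{proposition}\label{pr:giant}
We have $|K|/n\xrightarrow{p}\theta$, and $\theta>0$ if and only if $\lambda>\lambda_c$.
\end{proposition}

For $\lambda\le\lambda_c$, therefore, the likelihood determines a finite value for only a vanishing fraction of the score differences, whatever the constraint. For $\lambda>\lambda_c$, Ford's condition says that each cut of $K$ is crossed at least once in each direction. To control the MLE we need to know how often.

Let $O_h$ and $I_h$ be the sets of vertices of $\cG$ at which a directed walk of length $h$ starts and ends, respectively, and put $K_h=O_h\cap I_h$. Every strong component with more than one vertex lies in $K_h$.

\begin{lemma}\label{le:large}
Let $\lambda>\lambda_c$ and $0<\eps<\theta/6$. There is $\delta>0$ such that, for every sufficiently large fixed $h$, the following hold whp.
\begin{itemize}
\item[(a)] If $|S\cap O_h|\ge\eps n$ and $|I_h\setminus S|\ge\eps n$, then $e(S,S^c)\ge\delta n$.
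\item[(b)] After any set of fewer than $\delta n$ edges is deleted, some strong component contains all but $2\eps n$ vertices of $K_h$. In particular, $|K_h\setminus K|\le2\eps n$.
\item[(c)] If $S\subset K$ and $|S|,|K\setminus S|\ge\eps n$, then $e(S,K\setminus S)\ge\delta n$.
\end{itemize}
\end{lemma}

By (b) and (F2), membership in $K$ is approximately local. So (F1) extends to functions that also depend on which vertices of the ball lie in $K$, with $\cK$ in place of $K$ in the limit. We use this extension freely.

\begin{lemma}\label{le:small}
Let $\lambda>\lambda_c$. There are constants $\eps_0\in(0,\theta/6)$ and $c_0,C_0>0$, and events $E_n$ with $\PP(E_n)\to1$, with the following property. Call $S\subset K$ \emph{poor} if it is connected, $|S|\le\eps_0n$, and
\[
\min\{e(S,K\setminus S),\,e(K\setminus S,S)\}<c_0|S|\quad\text{or}\quad\vol(S)>C_0|S| .
\]
Then for all $i$ and $k$,
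\[
\PP(E_n,\ i\text{ lies in a poor set of size at least }k)\le Ce^{-ck}.
\]
\end{lemma}

The proofs are in \ref{ap:large} and \ref{ap:small}. Below we shrink $E_n$ finitely many times, always keeping $\PP(E_n)\to1$. All these events are invariant under relabelling of the objects.

\section{Asymptotic properties of the constrained MLE}\label{s:asym}

Our main result identifies the limit of $\hat\bbeta$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:design}, let $\lambda_n\to\lambda\in(\lambda_c,\infty)$.
\begin{itemize}
\item[(a)] There is a measurable real function $B$ of rooted directed trees such that the values $B_i=B(\cT,i)$ almost surely solve \eqref{eq:lik} on $\cK$. On $\{o\in\cK\}$ it is unique up to null sets and a nonrandom additive constant, and it is square integrable. We normalize it by $\EE[B_o\mid o\in\cK]=0$.

\item[(b)] There are bounded local functions $B^{(m)}$, not involving the types, that converge to $B$ in $L^2$ on $\{o\in\cK\}$ and satisfy, for every $\eps>0$,
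\begin{equation}\label{eq:local}
\lim_{m\to\infty}\limsup_{n\to\infty}\PP\Big(\frac1n\sum_{i\in K}\big(\hat\beta_i-B^{(m)}(\cG,i)\big)^2>\eps\Big)=0 .
\end{equation}

\item[(c)] The empirical distribution of $(\beta_i^*,\hat\beta_i)$, $i\in K$, converges in probability, weakly and with all moments, to the law of $(\beta(x_o),B_o)$ given $o\in\cK$. For fixed $k$, given $1,\dots,k\in K$, the errors $Z_1,\dots,Z_k$ converge in distribution to independent copies of a variable $Z$. Its law is that of $B_o-\beta(x_o)+\EE[\beta(x_o)\mid o\in\cK]$ given $o\in\cK$.
\end{itemize}
\end{theorem}

The proof has three steps. The estimates do not spread out. Every near-maximizer of the likelihood is close to the MLE. Some near-maximizer is local. In the next three lemmas $\lambda>\lambda_c$, and $\check\bbeta$ denotes $\hat\bbeta$ minus its lower median over $K$.

\begin{lemma}\label{le:tails}
(a) For every $\eps>0$ there is $M$ such that, whp, $|\check\beta_i|>M$ for at most $\eps n$ objects $i\in K$.

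(b) For all $t\ge0$, we have $\PP(E_n,\ 1\in K,\ |\check\beta_1|>t)\le Ce^{-ct}$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the upper tail. Put $S_t=\{i\in K:\check\beta_i>t\}$. Since $\psi(t)\ge(-t)_+$, whp
\begin{equation}\label{eq:coarea}
\int e(K\setminus S_t,S_t)\,dt\le L_K(\hat\bbeta)\le L_K(\mathbf 0)\le\lambda n .
\end{equation}
Take $\eps<\theta/6$. If $|S_M|\ge\eps n$, then Lemma~\ref{le:large}(c) bounds the integrand below by $\delta n$ on $[0,M]$, so $M\le\lambda/\delta$. This proves (a).

For (b), include \eqref{eq:coarea} in $E_n$, together with $|S_{t_0}|\le\eps_0n$ for a constant $t_0\ge0$. For $t\ge t_0$, call the connected components of $S_t$ the \emph{$t$-clusters}. Take a $t$-cluster $S$ and lower all its scores to $t$. The loss on an edge $i\to j$ of $K$ increases by at most
\[
\begin{cases}
\log2-(\check\beta_j-\check\beta_i)_+,& i,j\in S,\\
\log2,& i\in S,\ j\notin S,\\
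-(\check\beta_j-t)/2,& i\notin S,\ j\in S.
\end{cases}
\]
Here we used that the neighbours of $S$ in $K\setminus S$ have scores at most $t$, and that $\psi'\le-1/2$ on $(-\infty,0]$. The total loss cannot decrease. Therefore
\begin{equation}\label{eq:cluster}
\int_t^\infty\sum_{u\text{-clusters }S'\subset S}e(K\setminus S',S')\,du
=\sum_{\substack{i\to j\\ i\in K,\ j\in S}}\big(\check\beta_j-\max(\check\beta_i,t)\big)_+\le2\vol(S).
\end{equation}
Every cluster has an incoming edge, so also $\max_S\check\beta\le t+2\vol(S)$.

Fix an integer $1\le k\le\eps_0n$. Call an object \emph{good} if it lies in no poor set of size at least $k$. Let $N(t)$ be the total size of the $t$-clusters that have at least $k$ vertices and contain a good object. These clusters are not poor, and each cluster counted at level $u>t$ lies in one counted at level $t$. So $N$ is nonincreasing, and \eqref{eq:cluster} gives
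\[
c_0\int_t^\infty N(u)\,du\le2C_0N(t).
\]
With $d=4C_0/c_0$ it follows that $N(t+d)\le N(t)/2$, and hence $N(t_0+dk)\le2^{-k}n$.

A cluster of size less than $k$ that contains a good object extends to a connected subset of $K$ of size $k$. That subset is not poor, so the cluster has volume at most $C_0k$. Consequently at most $2^{-k}n$ good objects have $\check\beta_i>t_0+(d+2C_0)k$. Lemma~\ref{le:small} and exchangeability now give (b) for $t\le cn$. By \eqref{eq:coarea}, the range of $\check\bbeta$ is at most $\lambda n$, so (b) holds for all $t$ after decreasing $c$.
\end{proof}

\begin{lemma}\label{le:stable}
For every $\eps>0$ there is $\delta>0$ such that the following holds whp. Whenever $L(\ff)\le\inf L+\delta n$, there is a number $a$ with $|f_i-a-\hat\beta_i|\le\eps$ for all but $\eps n$ objects $i\in K$.
\end{lemma}

\begin{proof}
We may assume $\eps<\theta/6$. Put $u_i=f_i-\hat\beta_i$ on $K$, and let $a$ be a median of these numbers. For an edge $e=(i\to j)$ of $K$, put $z_e=\hat\beta_i-\hat\beta_j$ and $d_e=u_i-u_j$.

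If the conclusion fails, then at least $\eps n/2$ of the $u_i$ lie on one side of $[a-\eps,a+\eps]$. By Lemma~\ref{le:large}(c), every level of $u$ in some interval of length $\eps$ is crossed by at least $\delta_1n$ edges, where $\delta_1$ depends on $\eps$. Thus $\sum_e\min(|d_e|,\eps)\ge\delta_1\eps n$.

By Lemma~\ref{le:tails}(a) and (F2), there is $M$ such that whp at most $\delta_1n/2$ edges have $|z_e|>M$. The other edges, of which there are whp at most $\lambda n$, contribute at least $\delta_1\eps n/2$ to the last sum. For them,
\[
\psi(z_e+d_e)-\psi(z_e)-\psi'(z_e)d_e\ge c_M\min(d_e^2,1)
\]
with $c_M>0$, and the left side is nonnegative for all edges. The linear terms sum to zero by \eqref{eq:lik}. By \eqref{eq:inf} and the Cauchy--Schwarz inequality,
\[
L(\ff)-\inf L\ge L_K(\ff)-L_K(\hat\bbeta)\ge\frac{c_M\delta_1^2\eps^2}{4\lambda}\,n .
\]
Any $\delta$ smaller than this coefficient will do.
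\end{proof}

\begin{lemma}\label{le:near}
For every $\delta>0$ there is a bounded local function $f$, not involving the types, such that $f_i=f(\cG,i)$ satisfies $L(\ff)\le\inf L+\delta n$ whp.
\end{lemma}

\begin{proof}
We first construct a bounded near-minimizer $\mathbf g$. On $K$, let $g_i$ be $\check\beta_i$ truncated to $[-M,M]$. Truncation raises the loss on an edge by at most $\log2$. By Lemma~\ref{le:tails}(a) and (F2), we can fix $M$ so that whp $L_K(\mathbf g)\le L_K(\hat\bbeta)+\delta n/4$.

Let $\ell^+(i),\ell^-(i)\in[0,\infty]$ be the suprema of the lengths of directed walks starting and ending at $i$. Define
\[
r_i=\ell^+(i)-h\quad(i\notin O_h),\qquad r_i=(h-\ell^-(i))_+\quad(i\in O_h).
\]
Then $|r_i|\le h$ and $r=0$ on $K_h$. Moreover $r_i\ge r_j+1$ for every edge $i\to j$ that is not inside $K_h$. Put $g_i=(M+A)r_i$ for $i\notin K$. An edge not inside $K_h$ has loss at most $e^{-A}$. An edge inside $K_h$ but not inside $K$ has loss at most $M+1$. By Lemma~\ref{le:large}(b) and (F2), the number of edges of the second kind is an arbitrarily small multiple of $n$ when $h$ is large. So for suitable constants $A,h,R$, whp $\mathbf g\in[-R,R]^n$ and $L(\mathbf g)\le\inf L+\delta n/2$.

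Let $L'$ omit the edges at vertices of degree greater than $\Delta$. For large fixed $\Delta$, whp $0\le L-L'\le\delta n/4$ throughout $[-R,R]^n$. The function $L'$ is convex with $\Delta$-Lipschitz gradient. Run $k$ steps of projected gradient descent on $[-R,R]^n$, starting at zero, with step size $1/\Delta$. By the standard bound \citep[Theorem 3.1]{beck}, the result satisfies
\[
L'(\ff)\le\min_{[-R,R]^n}L'+\frac{\Delta R^2n}{2k}.
\]
Take $k\ge2\Delta R^2/\delta$. The coordinate $f_i$ depends only on the ball of radius $k+1$ around $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\chi_m$ denote truncation to $[-m,m]$. Apply Lemma~\ref{le:stable} with $\eps=m^{-3}$, and let $f$ be the corresponding function from Lemma~\ref{le:near}. Define
\[
B^{(m)}(\cG,i)=H_m(f(\cG,i)),\qquad H_m(t)=\EE\big[\chi_m(t-f(\cT,o))\mid o\in\cK\big].
\]
The sum constraint gives $\hat\beta_i=|K|^{-1}\sum_{j\in K}(\hat\beta_i-\hat\beta_j)$. We pass from this expression to $B^{(m)}(\cG,i)$ in three steps, and bound the sum over $i\in K$ of the squared changes in each.

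First apply $\chi_m$ to each summand. The cost is at most $4\sum_{i\in K}(|\check\beta_i|-m/2)_+^2$, whose mean on $E_n$ is at most $Cne^{-cm}$. Next replace $\hat\beta_i-\hat\beta_j$ by $f_i-f_j$. By Lemma~\ref{le:stable}, the cost is whp at most $Cm^2\eps n=Cn/m$. Finally replace the average over $j$ by $H_m(f_i)$. The cost is $o_p(n)$ by (F1), because $f$ is bounded and $\chi_m$ is Lipschitz. This proves \eqref{eq:local}.

By \eqref{eq:local} and (F1), the $B^{(m)}$ form a Cauchy sequence in $L^2$ on $\{o\in\cK\}$. Let $B$ be its limit. The weak convergence in (c) follows. In particular the median of $\hat\bbeta$ is whp bounded by a constant, so Lemma~\ref{le:tails}(b) becomes
\begin{equation}\label{eq:tail}
\PP(E_n,\ 1\in K,\ |\hat\beta_1|>t)\le Ce^{-ct}.
\end{equation}
This gives convergence of all moments, and hence $\EE[B_o\mid o\in\cK]=0$. Asymptotic independence follows from exchangeability, since the limit of the empirical distribution is nonrandom.

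Substitute $B^{(m)}$ into \eqref{eq:lik}. The absolute residuals sum to at most $\sum_{i\in K}\deg(i)\,|\hat\beta_i-B^{(m)}(\cG,i)|$. Since $\sum_i\deg(i)^2=O_p(n)$, \eqref{eq:local} and (F1) show that the residual at $o$ tends to zero in probability on $\{o\in\cK\}$ as $m\to\infty$. Along a subsequence $B^{(m)}\to B$ almost surely at the root, and so by (F3) at every vertex of $\cK$. Thus $B$ solves \eqref{eq:lik} on $\cK$.

Let $B'$ be another solution and put $u=B-B'$. For an edge $i\to j$ of $\cK$, let $y_{ij}=\sigma(B_j-B_i)-\sigma(B'_j-B'_i)$. At each vertex of $\cK$, the incoming and outgoing values of $y$ have the same sum. Multiply this identity at $o$ by $\arctan u_o$ and use (F3) to get
\[
\EE\sum_{o\to j\text{ in }\cK}y_{oj}\,(\arctan u_j-\arctan u_o)=0 .
\]
Each term is positive unless $u_j=u_o$. So $u$ is constant along the edges of $\cK$.

Suppose that, for some $t$, both $\{o\in\cK,u_o>t\}$ and $\{o\in\cK,u_o\le t\}$ have probability above $2\eps>0$. Approximate $\{u_o>t\}$ by a local event, and let $S$ be the set of objects of $K$ at which that event holds. By (F1)--(F3), for any $\delta>0$ a close enough approximation gives $|S|,|K\setminus S|\ge\eps n$ and $e(S,K\setminus S)<\delta n$ whp. This contradicts Lemma~\ref{le:large}(c). Hence $u_o$ is almost surely constant on $\{o\in\cK\}$.
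\end{proof}

Lemmas~\ref{le:stable} and~\ref{le:near} also cover weakly penalized estimators. For example, if $0<\eta_n\to0$, the minimizer of $L(\ff)+\eta_n\|\ff\|^2$ has loss $\inf L+o_p(n)$. After a shift, it is therefore within $o_p(1)$ of $\hat\bbeta$ at all but $o_p(n)$ objects of $K$.

The next theorem gives the size of the errors. In particular, $Z$ is not Gaussian. Write $v(\lambda)=\EE Z^2$.

\begin{theorem}\label{th:size}
Under the conditions of Theorem~\ref{th:main},
\[
ce^{-Ct}\le\PP(|Z|>t)\le Ce^{-ct}\quad(t\ge0),\qquad c\log n\le\max_{i\in K}|Z_i|\le C\log n\quad\text{whp}.
\]
Moreover, $\liminf_{\lambda\downarrow\lambda_c}(\lambda-\lambda_c)^2v(\lambda)>0$.
\end{theorem}

The upper bounds follow from \eqref{eq:tail}, and the lower bounds are proved in \ref{ap:lower}. Normality returns as soon as $\lambda_n$ diverges, even when it grows too slowly for the full MLE to exist.

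\begin{theorem}\label{th:normal}
Under Assumption~\ref{as:design}, let $\lambda_n\to\infty$ at any rate. For $i\in K$, put $\hat J_i=\sum_{j\in K}(W_{ij}+W_{ji})\,\sigma'(\hat\beta_i-\hat\beta_j)$. Then $\PP(1,2\in K)\to1$, and
\[
\frac{(\hat\beta_1-\hat\beta_2)-(\beta_1^*-\beta_2^*)}{\big(\hat J_1^{-1}+\hat J_2^{-1}\big)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

The proof, in \ref{ap:normal}, uses the same leading term as the expansion of \citet{gao}.

\section{Errors under different linear constraints}\label{s:constraints}

Let $\aalpha=\aalpha^{(n)}$ be a nonrandom vector of nonnegative weights with sum one. Impose $\sum_{i\in K}\alpha_i\beta_i=0$ on both the estimates and the true scores. The error of object $i\in K$ becomes $Z_i-D_n$, where
\[
D_n=\frac{\sum_{j\in K}\alpha_jZ_j}{\sum_{j\in K}\alpha_j}
\]
is the error that the constraint passes to every object. If the denominator is zero, the constraint does not identify the scores on $K$, and we set $D_n=\infty$.

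\begin{theorem}\label{th:constraints}
Under the conditions of Theorem~\ref{th:main}, the average squared error over $K$ is $v(\lambda)+D_n^2+o_p(1)$, and $0<v(\lambda)<\infty$.
\begin{itemize}
\item[(a)] $D_n\xrightarrow{p}0$ if and only if $\max_i\alpha_i\to0$.
\item[(b)] The reference constraint $\beta_1=0$ fails to identify the scores on $K$ with probability tending to $1-\theta>0$. Given that it identifies them, the average squared error converges in distribution to $v(\lambda)+Z^2$, which has mean $2v(\lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\sum_{i\in K}Z_i=0$, the average squared error is $|K|^{-1}\sum_{i\in K}Z_i^2+D_n^2$. The first assertion and (b) now follow from Proposition~\ref{pr:giant} and Theorems~\ref{th:main}(c) and~\ref{th:size}.

For (a), let $Y_i=Z_i$ if $E_n$ holds and $i\in K$, and let $Y_i=0$ otherwise. These variables are exchangeable and sum to zero. Hence
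\[
\EE\Big(\sum_i\alpha_iY_i\Big)^2=\Big(\|\aalpha\|^2-\frac{1-\|\aalpha\|^2}{n-1}\Big)\EE Y_1^2=\theta v(\lambda)\|\aalpha\|^2+o(1).
\]
The fourth moment of $\sum_i\alpha_iY_i$ is bounded, by \eqref{eq:tail} and Jensen's inequality. So this sum tends to zero in probability exactly when $\|\aalpha\|\to0$, that is, when $\max_i\alpha_i\to0$. As $|D_n|\ge|\sum_i\alpha_iY_i|$, the condition is necessary. When it holds, the same second moment identity applied to $\mathbf 1\{i\in K\}-|K|/n$ gives $\sum_{j\in K}\alpha_j\xrightarrow{p}\theta$. So it is also sufficient.
\end{proof}

\section{Example: pairs sampled uniformly}\label{s:example}

Take $\kappa\equiv1$. If all scores are equal, the kernel \eqref{eq:kernel} is $1/2$, so $\lambda_c=2$. Above the threshold $\theta=s^2$, where $s>0$ solves $s=1-e^{-\lambda s/2}$. Four comparisons per object give $\theta\approx0.635$, and ten give $\theta\approx0.986$. With four comparisons per object, a reference chosen in advance falls outside $K$ about $37\%$ of the time. Otherwise it doubles the limiting squared error on average.

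If the scores are $a$ and $-a$ with equal probability, then
\[
\lambda_c=\frac{4}{1+1/\cosh a}.
\]
The threshold rises from $2$ towards $4$ as the two groups separate.

\section{Discussion}

Under Assumption~\ref{as:design}, the behavior of the MLE is governed by the number of comparisons per object. Up to $\lambda_c$, almost no score difference has a finite estimate. At every fixed value above $\lambda_c$, a positive fraction of the scores have estimates with bounded mean squared error and a local, non-Gaussian limit. When the number diverges, the Wald interval for a given difference is asymptotically valid. Order $\log n$ comparisons per object are needed only to make all the estimates finite at once.

The recommendation of \citet{wu} thus carries over to sparse data, provided that the sum is taken over the largest strong component. Theorem~\ref{th:main}(b) gives a precise form to their observation that uncertainty then stays local.

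Our results assume bounded scores and sampling that does not react to earlier outcomes. The law of $Z$ is characterized but not given in closed form, and it depends on the unknown distribution of the types. Estimating it, so as to calibrate intervals at bounded $\lambda$, remains open.

\appendix

\section{Proof of Lemma \ref{le:large}}\label{ap:large}

Put each edge in $\cG_1$ with probability $\eta$, and otherwise in $\cG_0$. Given the types, these two graphs are independent. Let $N_k^+(i)$ and $N_k^-(i)$ count the directed walks of length $k$ in $\cG_0$ that start and end at $i$, and put $\rho_0=(1-\eta)\rho$. By (F4), we can fix $\eta,a,A>0$ such that $\rho_0>1$ and, on the tree, for all large $k$,
\[
\PP\big(o\in O_k,\ N_k^+(o)<a\rho_0^k\big)<\eps/4,\qquad \EE N_k^\pm(o)^2\le A\rho_0^{2k},
\]
together with the reversed version of the first bound. Put
\[
\zeta=\frac{\eps^2a^2}{16A},\qquad \delta_1=\frac{\eta\lambda\zeta^2\min q}{4}.
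\]
Neither number depends on $k$. Fix a large $k$ with $3\log(ek)/k<\delta_1/4$.

For a vertex set $X$, let $D^+(X)$ be the set of vertices reachable from $X$ in at most $k$ steps of $\cG_0$. Define $D^-(X)$ with the edges reversed. Condition on $\cG_0$ and the types. Consider pairs $X,X'$ of size at most $\lceil n/k\rceil$ for which $D^+(X)$ and $D^-(X')$ are disjoint and both have size at least $\zeta n$. For large $n$ there are at most $\exp(3n\log(ek)/k)$ such pairs. For each, the number of $\cG_1$-edges from $D^+(X)$ to $D^-(X')$ is Poisson with mean at least $2\delta_1n$. It is below $\delta_1n$ with probability at most $e^{-\delta_1n/4}$. So whp
\begin{equation}\label{eq:sprinkle}
e\big(D^+(X),D^-(X')\big)\ge\delta_1n\quad\text{for all such pairs.}
\end{equation}

Call a vertex \emph{plain} if its ball of radius $2k$ in $\cG$ is a tree with at most $M$ vertices. Fix $M$ so that whp all but $\eps n/8$ vertices are plain. By (F1), whp $\sum_jN_k^\pm(j)^2\le2A\rho_0^{2k}n$, where the sum is over the vertices whose ball of radius $k$ is such a tree. By (F2), choose $\delta\le\delta_1$ so that whp any $\delta n$ edges have at most $\eps n/8$ vertices within distance $2k$.

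Suppose that $S$ violates (a) for some $h\ge k$. Let $S_0$ consist of the plain vertices $i\in S$ that have $N_k^+(i)\ge a\rho_0^k$ and are farther than $2k$ from every edge going from $S$ to $S^c$. Since $O_h\subset O_k$, we have $|S_0|\ge\eps n/2$. Consider the directed walks of length $k$ in $\cG_0$ that start in $S_0$. Let $S_1$ be the set of their vertices and $D$ the set of their endpoints. Counting these walks gives
\[
\frac{\eps n}{2}\,a\rho_0^k\le\sum_{j\in D}N_k^-(j)\le\big(2A\rho_0^{2k}n|D|\big)^{1/2},
\]
so $|D|\ge2\zeta n$.

The walks do not repeat vertices. So each vertex of $D$ can be reached in at most $k$ steps from at least $k$ vertices of $S_1$. If $X$ consists of $\lceil n/k\rceil$ independent uniform draws from $S_1$, then $D^+(X)$ contains any given vertex of $D$ with probability at least $1-e^{-1}$. Some such $X$ therefore has $|D^+(X)|\ge\zeta n$. By the choice of $S_0$, we have $D^+(X)\subset S$. The reversed argument gives $X'$ with $D^-(X')\subset S^c$ and $|D^-(X')|\ge\zeta n$. Now \eqref{eq:sprinkle} yields $e(S,S^c)\ge\delta n$, a contradiction. This proves (a).

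For (b), note that whp $|K_h|\ge(\theta-\eps)n$. List the strong components of the reduced graph so that no edge leaves any initial union. Take the first initial union that contains at least $\eps n$ vertices of $K_h$. By (a), it misses fewer than $\eps n$ of them. Its last component therefore contains all but $2\eps n$ of them. When nothing is deleted, every other component has at most $2\eps n$ vertices, so this component is $K$.

For (c), add to $S$ all vertices outside $K$ that are reachable from $K$. The only edges leaving the enlarged set go from $S$ to $K\setminus S$, and (a) applies. \qed

\section{Proof of Lemma \ref{le:small}}\label{ap:small}

Fix $\Lambda\ge1$ with $\mu_{ij}+\mu_{ji}\le\Lambda/n$, and put $\mu_{ii}=0$. We use the Mecke formula for Poisson processes: the expectation of a sum over $j$-sets of edges is obtained by adding $j$ edges to the graph, weighting them by their means, and dividing by $j!$.

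\emph{Volume.} The expected number of subtrees with $u$ vertices containing $i$ is at most $\binom{n}{u-1}u^{u-2}(\Lambda/n)^{u-1}\le(e\Lambda)^u$. Given such a tree, the number of further edges meeting it is dominated by a Poisson variable with mean $\Lambda u$. For large $C_0$, the probability that $i$ lies in a connected set of size $u$ and volume above $C_0u$ is therefore at most $e^{-u}$. By symmetry, it remains to treat sets with few outgoing edges.

\emph{Subcritical sets.} Let $s=s^+$ and $w=Ts=-\log(1-s)$. We have $(1-s)w<s$ everywhere. By compactness, $T((1-s)w)\le\tau_0w$ for some $\tau_0<1$. Rescale $w$ so that $w\ge1$, write $w_a=w(x_a)$, and fix $\tau_0<\tau_1<\tau<1$. Call a vertex set $N$ \emph{subcritical} if
\begin{equation}\label{eq:sub}
\sum_{b\in N}\mu_{ab}w_b\le\tau w_a\quad\text{for all }a .
\end{equation}
Since $\mu_{ab}e^{-\beta_a^*}=\mu_{ba}e^{-\beta_b^*}$, such a set also satisfies $\sum_{b\in N}\mu_{ba}\bar w_b\le\tau\bar w_a$, where $\bar w_a=e^{-\beta_a^*}w_a$. A root of type $x$ lies outside $O_h$ with probability at most $1-s(x)$. So, by (F1) and the uniform continuity of $q$, for each fixed $h$ the set $O_h^c$ whp satisfies \eqref{eq:sub} with $\tau_1$ in place of $\tau$.

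\emph{Counting trees.} Let $N$ be subcritical and put $m_a=\sum_{b\in N}\mu_{ba}$. Consider rooted trees on subsets of $N$ with directed edges, in which the edges pointing away from the root are partitioned into directed paths, called \emph{chains}. Give such a tree the weight
\[
y^{\text{number of chains}}\prod_{\text{vertices }a}ze^{-m_a}\prod_{\text{edges }a\to b}\mu_{ab}.
\]
We claim that there are $y\in(0,1)$ and $z>1$, depending only on $\tau$ and the functions $w$ and $\beta$, such that the total weight $F_a$ of the trees rooted at $a$ is at most $2$.

Let $P_a$ be the total weight of one chain leaving $a$, together with everything attached to its later vertices, omitting its own factor $y$ and the factor for $a$. Decomposing at $a$ gives
\[
P_a\le\sum_{b\in N}\mu_{ab}F_b(1+P_b),\qquad
F_a\le z\exp\Big(\sum_{b\in N}\mu_{ba}(F_b-1)+yP_a\Big).
\]
Induction on the maximal number of edges then yields $P_a\le Aw_a$ and $F_a\le1+t\bar w_a\le2$, provided that $t\max\bar w\le1$ and
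\[
(1+t\max\bar w)(1+A)\tau\le A,\qquad z\exp(t\tau\bar w_a+yAw_a)\le1+t\bar w_a .
\]
These conditions hold if we choose $A$ large, then $t$ small, and then $y$ and $z-1$ small. This proves the claim.

\emph{A poor set produces such a tree.} Fix $\eps_1<\theta/6$ so small that $\Lambda\eps_1\max w\le\tau-\tau_1$ and $e^{\Lambda\eps_1}\le z^{1/3}$. Take $h$ and $\delta$ from Lemma~\ref{le:large} for $\eps_1$, and put $\eps_0=\min(\delta,\eps_1)$. Let $E_n$ be the event that the conclusions of that lemma hold, that $|K_h|\ge(\theta-\eps_1)n$, and that $O_h^c$ satisfies \eqref{eq:sub} with $\tau_1$.

On $E_n$, let $S\subset K$ be connected, with $i\in S$ and $k\le|S|\le\eps_0n$. Let $Q$ be the set of edges from $S$ to $K\setminus S$, and suppose that $j=|Q|<c_0|S|$, where $c_0\le1$. By Lemma~\ref{le:large}(b), $\cG-Q$ has a strong component $K'\subset K$ with $|K'|\ge\theta n/2$. In $\cG-Q$ there is no path from $S$ to $K\setminus S$. As $|K'|>|S|$, the sets $K'$ and $S$ are disjoint.

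For $v\in K'$, let $N$ be the set of vertices that cannot reach $v$ in $\cG-Q$. Then $S\subset N$, $K'\subset N^c$ and $e(N,N^c)\le j<\delta n$. Lemma~\ref{le:large}(a) gives $|N\cap O_h|<\eps_1n$, so $N$ is subcritical.

Let $U$ be the set of vertices of $N$ that can reach the starting point of an edge of $Q$ by a path of $\cG-Q$ inside $N$. Since $K$ is strongly connected, $S\subset U$, and hence $U$ is connected in $\cG-Q$. Every vertex of $U$ reaches $K$, so $U\subset N\cap O_h$ and $|U|\le\eps_1n$. No edge of $\cG-Q$ goes from $N\setminus U$ to $U$.

The set $U$ is spanned by at most $j$ disjoint trees, each directed towards the starting point of an edge of $Q$. Join them into one spanning tree and root it at $i$. In each of the original trees, the edges pointing away from $i$ form one directed path, possibly empty, which begins at the vertex nearest to $i$. If the joining edge at that vertex also points away from $i$, add it to this path. We obtain a tree with at most $j$ chains.

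\emph{The expectation.} We have found at least $\theta n/2$ triples $(v,Q,U)$ with the properties above. We bound their expected number, given the types, for $|U|=u$ and $|Q|=j$. The Mecke formula replaces $\cG-Q$ by $\cG$. Since the edges of $Q$ start in $U$, it contributes a factor of at most $(\Lambda u)^j/j!$.

The event that a given set $N$ consists exactly of the vertices that cannot reach $v$ depends only on the edges ending in $N^c$. Given this event, the edges inside $N$ keep their original law. The probability that a given tree on $U$ is present and that no edge goes from $N\setminus U$ to $U$ is then at most
\[
e^{\Lambda u^2/n}\prod_{a\in U}e^{-m_a}\prod_{\text{edges }a\to b}\mu_{ab}.
\]
For subcritical $N$ and $u\le\eps_1n$, the sum of these bounds over trees rooted at $i$, with $u$ vertices and at most $j$ chains, is at most $2y^{-j}z^{-2u/3}$. Summing over $v$ and dividing by $\theta n/2$, the probability that $E_n$ holds and $S$ exists is at most
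\[
\frac4\theta\sum_{u\ge k}z^{-2u/3}\sum_{j\le c_0u}\frac{(\Lambda u/y)^j}{j!}
\le\frac4\theta\sum_{u\ge k}z^{-2u/3}\Big(\frac{e\Lambda}{yc_0}\Big)^{c_0u}.
\]
For small $c_0$ this is at most $Cz^{-k/3}$. \qed

\section{Lower bounds in Theorem \ref{th:size}}\label{ap:lower}

For $\ell\ge10$, a \emph{fork} in $\cK$ or $K$ is a directed path of length between $\ell$ and $2\ell$ that splits into two directed paths of length $\ell$. Its \emph{inner} vertices, meaning all but the three extreme ones, must have no other edges in $\cK$ or $K$, respectively.

Equations \eqref{eq:lik} say that the numbers $\sigma(f_j-f_i)$ on the edges $i\to j$ form a conserved flow. On the three paths of a fork this flow has constant values $y_0,y_1,y_2$, with $y_0=y_1+y_2$. So either $y_0\ge2/3$ or $\min(y_1,y_2)\le1/3$. Along one of the paths, the solution therefore moves monotonically by at least $\log2$ per step. At least $\ell/2$ inner vertices then have values exceeding $\ell/10$ in absolute value.

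An inner vertex has only one predecessor in the core, so it belongs to forks with at most $3\ell$ different starting points. By (F3),
\begin{equation}\label{eq:fork}
\PP(|B_o|>\ell/10\mid o\in\cK)\ge\tfrac16\,\PP(\text{a fork starts at }o\mid o\in\cK).
\end{equation}
Given $o\in\cK$, follow the core forwards from $o$. A vertex of type $x$ has a Poisson number of successors in the core, with parameter $Ts^+(x)$, conditioned to be positive. Independently, a vertex other than $o$ has no additional predecessor in the core with probability $1-s^-(x)$. The right side of \eqref{eq:fork} is thus at least $e^{-C\ell}$. Since $\beta$ is bounded, this gives the lower bound on the tail of $Z$.

Now let $\lambda\downarrow\lambda_c$, with constants that do not depend on $\lambda$. As $q$ is bounded above and below, $s^+\asymp Ts^+\asymp\int s^+d\nu$ uniformly in the type. Also $Ts^+-s^+\asymp(Ts^+)^2$. Integrating this against the positive left eigenfunction of $T$ gives $s^+\asymp\rho-1$, and likewise $s^-\asymp\rho-1$. Take $\ell=\lceil1/(\rho-1)\rceil$ and sum over the length of the first path. The right side of \eqref{eq:fork} is at least
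\[
c\,\ell\,(\rho-1)\big(1-C(\rho-1)\big)^{4\ell},
\]
which is bounded away from zero. Hence $v(\lambda)\ge c\ell^2$ for $\lambda$ near $\lambda_c$.

Finally fix $\lambda>\lambda_c$, and choose $\eta>0$ with $(1-\eta)\lambda>\lambda_c$. Let $A$ be the set of the first $\lfloor\eta n\rfloor$ objects. Condition on the types and on the graph induced on $A^c$. By Proposition~\ref{pr:giant}, that graph whp has a strong component $K'$ with $|K'|\ge cn$.

Let $X$ count the ordered $(3\ell+1)$-tuples in $A$ whose incident edges are exactly the following: a fork with three paths of length $\ell$, one edge from $K'$ to its start, and one edge from each of its two ends to $K'$. Then $\EE X\ge ne^{-C\ell}$, which diverges for $\ell=\lfloor c\log n\rfloor$ with $c$ small. Two overlapping tuples can both be counted only if they agree up to exchanging the two branches. For disjoint tuples, the joint probability is at most $e^{C\ell^2/n}$ times the product of the probabilities. So $\operatorname{Var}X\le2\EE X+o((\EE X)^2)$, and $X>0$ whp.

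Such a fork lies in the strong component of $\cG$ containing $K'$. By Lemma~\ref{le:large}(b), that component is whp $K$. Therefore $\max_{i\in K}|\hat\beta_i|>\ell/10$ whp. \qed

\section{Proof of Theorem \ref{th:normal}}\label{ap:normal}

Here we write $\lambda$ for $\lambda_n$, and constants do not depend on it. Put $V_{ij}=W_{ij}+W_{ji}$ and $p_{ij}=\sigma(\beta_i^*-\beta_j^*)$, and define
\[
R_i(\ff)=\sum_j\big(W_{ij}-V_{ij}\sigma(f_i-f_j)\big),\qquad
J_i=\sum_j(\mu_{ij}+\mu_{ji})p_{ij}p_{ji}\asymp\lambda .
\]
Let $d_i=R_i(\bbeta^*)/J_i$ and $\tilde\beta_i=\beta_i^*+d_i$. Taylor's formula gives
\[
R_i(\tilde\bbeta)=\Big(J_i-\sum_jV_{ij}p_{ij}p_{ji}\Big)d_i+\sum_jV_{ij}p_{ij}p_{ji}d_j+O\Big(\sum_jV_{ij}(d_i^2+d_j^2)\Big).
\]
Given the types and all $V_{ij}$, the vector $(R_j(\bbeta^*))_j$ has mean zero and covariance at most $\operatorname{diag}(\deg(j))$. So the first and third terms have bounded absolute means. The second has second moment at most
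\[
C\lambda^{-2}\sum_j\EE\big[V_{ij}^2\deg(j)\big]\le C(1+\lambda/n).
\]
It follows that $\sum_i|R_i(\tilde\bbeta)|=o_p(n\sqrt\lambda)$.

Fix $\eps\in(0,1/2)$. A Chernoff bound and a union bound over at most $4^n$ pairs show that, whp,
\begin{equation}\label{eq:dense}
e(A,A')\ge c\eps^2\lambda n\quad\text{for all disjoint }A,A'\text{ of size at least }\eps n/2 .
\end{equation}
Ordering the strong components as in \ref{ap:large} gives $|K|\ge(1-\eps)n$. Since $\eps$ is arbitrary, $|K|=n-o_p(n)$.

Take the MLE on each strong component and move the components far apart in a topological order. This gives $\ff\in\mathbb R^n$ that agrees with $\hat\bbeta$ on $K$ and has $\sum_i|R_i(\ff)|\le1$. Put $u=\ff-\tilde\bbeta$, and let $t$ be a median of $u$. Sum $R_i(\tilde\bbeta)-R_i(\ff)$ over $\{i:u_i>t\}$. The terms within this set cancel, so
\[
\sum_{u_i>t\ge u_j}V_{ij}\big(\sigma(f_i-f_j)-\sigma(\tilde\beta_i-\tilde\beta_j)\big)\le1+\sum_i|R_i(\tilde\bbeta)|=o_p(n\sqrt\lambda).
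\]
Every term on the left is nonnegative. It is at least $cV_{ij}\eps/\sqrt\lambda$ when $u_i>t+\eps/\sqrt\lambda$ and $|d_i|,|d_j|\le1$. Since $\EE d_i^2=O(1/\lambda)$, only $o_p(n)$ objects have $|d_i|>1$. If $\eps n$ objects had $u_i>t+\eps/\sqrt\lambda$, then \eqref{eq:dense} would make the left side at least $c\eps^3n\sqrt\lambda$. So whp this does not happen, and the same argument applies below $t$.

By exchangeability, $\PP(1,2\in K)\to1$ and
\[
(\hat\beta_1-\hat\beta_2)-(\beta_1^*-\beta_2^*)=d_1-d_2+o_p(\lambda^{-1/2}).
\]
Given the types, $d_1-d_2$ is a centred compound Poisson variable with jumps of size $O(1/\lambda)$ and variance $(1+O(1/n))(J_1^{-1}+J_2^{-1})$. It is therefore asymptotically normal after standardization.

It remains to replace $J_i$ by $\hat J_i$. Outside a set of $o_p(n)$ objects, we have $i\in K$ and $\hat\beta_i-\beta_i^*-t=o_p(1)$ uniformly. That set has volume $o_p(\lambda n)$, because $\sum_i\deg(i)^2=O_p(\lambda^2n)$. Also $\EE|J_i-\sum_jV_{ij}p_{ij}p_{ji}|=O(\sqrt\lambda)$. Hence $\sum_{i\in K}|\hat J_i-J_i|=o_p(\lambda n)$, and exchangeability gives $\hat J_i/J_i\xrightarrow{p}1$ for $i=1,2$. \qed

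\end{document}
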